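# A Short Proof of Bounded Smoothness for Online Competitive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online Competitive Influence Maximization (OCIM), a learner repeatedly seeds a social network against a competitor while learning the edge probabilities. The central theorem of Zuo, Liu, Joe-Wong, Lui and Chen (2022) is that the reward, although not monotone in these probabilities, satisfies Triggering Probability Modulated (TPM) bounded smoothness. Their proof descends along alternating paths of the two items and analyzes each tie-breaking rule. We prove the same theorem, with the same coefficient, from one observation: two coupled cascades agree at every node that is not downstream of a triggered edge on which they differ. The proof needs no outside results and no case analysis on items or tie-breaking rules. We also give short derivations of the resulting Bayesian and frequentist regret bounds.

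## 1 Introduction

Influence maximization asks for a small set of seed nodes from which an item spreads widely through a network (Kempe et al., 2003). When the edge probabilities are unknown, it becomes a combinatorial bandit problem in which an edge is observed only if the cascade reaches it. Rarely reached edges are hard to learn, so one must show that they matter correspondingly little. The TPM condition of Wang and Chen (2017) makes this precise.

Zuo et al. (2022) introduced the version with two competing items. Here a stronger edge may help the competitor, so the single-item proofs, which rely on monotonicity, do not apply directly. Their Theorem 3.1 establishes the TPM condition nonetheless, and the guarantees of all three of their algorithms rest on it.

**Our Contributions.** We give a new proof of that theorem at full strength. The complete proof consists of three short steps and is in Appendix A. Table 1 compares it with the original, which is the only earlier proof for the competitive model that we know of. We then use known bandit techniques to derive the two $O(\sqrt{T\ln T})$ regret bounds of Zuo et al., and we halve their smoothness coefficient for a randomly seeded competitor. Theorems are numbered as in their paper. We do not revisit their gap-dependent bounds, hardness result or explore-then-commit algorithm.

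*Table 1: The two proofs of Theorem 3.1.*

| | Zuo et al. (2022) | This paper |
|---|---|---|
| Main argument | Descent along alternating $A$- and $B$-paths | One induction on the time step |
| Cases | Two signs, two items | None |
| Tie-breaking | Path lengths compared for each rule | Rule is irrelevant |
| From nodes to total reward | Refers to a proof of Wang and Chen (2017) | All nodes counted at once |

**Related Work.** For one item, Wang and Chen (2017) proved the TPM condition by an influence tree decomposition, and Wen et al. (2017) obtained a corresponding inequality by comparing diffusions step by step. Li et al. (2020, Appendix E) gave a short proof that couples two nested live-edge graphs and finds the first differing edge on a live path. Kong et al. (2023) treated ordered parameters in the decreasing cascade model by considering the first step at which two cascades differ upstream of a target node.

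Our coupling and the independence observation in Step 3 are those of Li et al. and Zuo et al. The latter also share the tie-breaking randomness between the two runs. Confining the disagreements of two coupled systems is a familiar idea, for instance in disagreement percolation (van den Berg and Maes, 1994). Our contribution is Step 2, an invariant that makes any analysis of the competition unnecessary.

The regret derivations use the posterior sampling identity of Russo and Van Roy (2014) and the triggering probability equivalence of Liu et al. (2023). We claim no novelty for these techniques.

## 2 OCIM Formulation

### 2.1 Competitive Independent Cascade Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges, and let $\mu\in[0,1]^E$. Independently, each edge $e$ is *live* ($X_e=1$) with probability $\mu_e$ and *blocked* ($X_e=0$) otherwise. The *state* of a node is inactive, $A$ or $B$. Given seed sets $S=(S_A,S_B)$, the cascade runs as follows.

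- At step $0$, each seed adopts its item.
- At step $s\ge1$, each node that adopted an item at step $s-1$ *offers* it along all its live out-edges. An inactive node that receives offers adopts one of the offered items. Active nodes never change state.

A tie occurs when a node $v$ receives $n_A\ge1$ offers of $A$ and $n_B\ge1$ offers of $B$. A node in both seed sets counts as a tie with $n_A=n_B=1$. Under a *dominance* rule, a fixed item wins every tie. Under the *proportional* rule, $v$ adopts $A$ exactly when $\theta_v<n_A/(n_A+n_B)$, where the $\theta_v$ are uniform on $[0,1]$, independent of each other and of $X$.

Each edge is tried at most once and each node decides at most once. Drawing $X$ and $\theta$ in advance therefore gives the same process as drawing them when needed.

### 2.2 OCIM Model

The *reward* is the final number of nodes in state $A$, and $r_S(\mu)$ is its expectation. An edge $(u,v)$ is *triggered* if there is a live path, possibly of length zero, from $S_A\cup S_B$ to $u$. In particular, all out-edges of an active node are triggered. Let $p_e^S(\mu)$ be the probability that $e$ is triggered.

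In round $t$, the competitor's seeds $S_B^{(t)}$ are revealed. They may depend on earlier actions and feedback. The learner chooses at most $k$ seeds for $A$, forming an action $S_t$. A fresh cascade then runs, and the learner observes $X_e^{(t)}$ for all $e$ in the triggered set $\tau_t$. Let $K$ be the largest number of edges that have positive triggering probability under one feasible action.

Let $\mathrm{opt}_t(\mu)$ be the best expected reward available in round $t$. Given $S_B^{(t)}$ and a vector $\nu$, an *$(\alpha,\beta)$-approximation oracle* returns a feasible $S$ that satisfies $r_S(\nu)\ge\alpha\,\mathrm{opt}_t(\nu)$ with probability at least $\beta$. The frequentist regret is

$$\mathrm{Reg}_{\alpha,\beta}(T;\mu)=\mathbb E\sum_{t=1}^T\big(\alpha\beta\,\mathrm{opt}_t(\mu)-r_{S_t}(\mu)\big).$$

The Bayesian regret $\mathrm{BayesReg}_{\alpha,\beta}(T)$ is its average over a prior on $\mu$.

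## 3 Properties of OCIM

### 3.1 Non-monotonicity

Suppose an $A$-seed $a$ and a $B$-seed $b$ both point to a third node $v$, and $B$ wins ties. Then $r_S(\mu)=1+\mu_{(a,v)}(1-\mu_{(b,v)})$, which decreases in $\mu_{(b,v)}$. As Zuo et al. point out, this failure of monotonicity rules out the usual reduction to coordinatewise ordered vectors.

### 3.2 TPM Bounded Smoothness

Let $\tilde C$ be the largest number of nodes reachable in $G$ from a single node, counting that node.

**Theorem 3.1** (Zuo et al., 2022). *Under either dominance rule or the proportional rule, every action $S$ and all $\mu,\mu'\in[0,1]^E$ satisfy*

$$|r_S(\mu)-r_S(\mu')|\le\tilde C\sum_{e\in E}p_e^S(\mu)\,|\mu_e-\mu'_e|.$$

The original proof starts from a node whose outcome differs in two coupled cascades and searches backward for the cause. The cause may be that $B$ blocked $A$, because $A$ failed to block $B$ earlier, and so on. Showing that this search terminates is where path lengths and tie-breaking enter.

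We argue forward instead. Mark the edges that are triggered in the first cascade and have a different status in the second. Set aside everything downstream of them in $G$, which is at most $\tilde C$ nodes per marked edge. Every remaining node receives the same offers in both cascades, so it makes the same choice. The expected number of marked edges is exactly the sum in the theorem. Appendix A gives the full proof.

## 4 Bayesian Regret Approach

The OCIM-TS algorithm of Zuo et al. starts from the prior $\prod_e\mathrm{Beta}(a_e,b_e)$ of $\mu$. In round $t$ it samples $\nu_t$ from the current Beta distributions and plays the oracle's answer for $\nu_t$. For each $e\in\tau_t$, it then adds $X_e^{(t)}$ to $a_e$ and $1-X_e^{(t)}$ to $b_e$.

**Theorem 4.1.** *For $T\ge2$, OCIM-TS satisfies*

$$\mathrm{BayesReg}_{\alpha,\beta}(T)\le7\tilde C\sqrt{mKT\ln T}+2nm.$$

Posterior sampling reduces the regret to the errors $r_{S_t}(\nu_t)-r_{S_t}(\mu)$. Theorem 3.1 charges these errors to edges that are actually observed, and each observation of an edge lowers its next charge. The proof is in Appendix B.

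## 5 Frequentist Regret Approach

Let $N_{e,t}$ be the number of observations of $e$ before round $t$, and let $\hat\mu_{e,t}$ be their mean. Define the confidence box

$$\mathcal C_t=\Big\{\nu\in[0,1]^E:\ |\nu_e-\hat\mu_{e,t}|\le\sqrt{\tfrac{3\ln t}{2N_{e,t}}}\ \text{ whenever }N_{e,t}\ge1\Big\}.$$

The OCIM-OFU algorithm of Zuo et al. uses a stronger oracle, which returns a feasible action $S_t$ together with a vector $\nu_t\in\mathcal C_t$. With probability at least $\beta$, the value $r_{S_t}(\nu_t)$ is at least $\alpha$ times the maximum over all such pairs. The algorithm plays $S_t$.

**Theorem 5.1.** *For $T\ge2$ and every $\mu$, OCIM-OFU satisfies*

$$\mathrm{Reg}_{\alpha,\beta}(T;\mu)\le7\tilde C\sqrt{mKT\ln T}+nm.$$

The proof is in Appendix C. For comparison, the explicit bounds that Zuo et al. state for both algorithms have the form $12\tilde C\sqrt{mKT\ln T}+O(nm\log T)$.

## 6 Extension to Random Competitor Seeds

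Suppose $S_B$ is drawn from an arbitrary distribution, independently of $X$ and $\theta$. For fixed $S_A$, let $\bar r(\mu)$ and $\bar p_e(\mu)$ be the averages of $r_S(\mu)$ and $p_e^S(\mu)$ over $S_B$.

**Theorem 6.1.** *For all $\mu,\mu'\in[0,1]^E$,*

$$|\bar r(\mu)-\bar r(\mu')|\le\tilde C\sum_{e\in E}\bar p_e(\mu)\,|\mu_e-\mu'_e|.$$

Zuo et al. obtain the coefficient $2\tilde C$ by adding virtual nodes. Averaging Theorem 3.1 directly avoids the factor of two (Appendix D).

## 7 Conclusion and Future Work

The TPM condition holds in OCIM because each node acts only on the offers it receives, and because whether an edge is triggered does not depend on its own status. Neither fact involves monotonicity or the winner of a tie. It would be interesting to know whether the variance-sensitive smoothness conditions used by Liu et al. (2023) can be treated as simply under competition.

# Appendix

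## A Proof of Theorem 3.1

**Step 1: Coupling.** Draw independent uniform variables $U_e\in[0,1]$, and set $X_e=\mathbf 1\{U_e\le\mu_e\}$ and $X'_e=\mathbf 1\{U_e\le\mu'_e\}$. Run the cascade from $S$ on $X$ and on $X'$ with the same $\theta$, and call the rewards $R$ and $R'$. Define

$$D=\{e\in E:\ e\text{ is triggered under }X\text{ and }X_e\ne X'_e\}.$$

Let $W$ consist of the heads of the edges in $D$ and all nodes reachable from them in $G$. Then $|W|\le\tilde C|D|$.

**Step 2: After every step, each node outside $W$ has the same state in both runs.** This holds at step $0$, since the runs share $S$ and $\theta$. Suppose it holds through step $s-1$. Take $v\notin W$ and any edge $e=(u,v)$. By the definition of $W$, we have $e\notin D$ and $u\notin W$, so $u$ has behaved identically in both runs so far.

If $u$ did not adopt an item at step $s-1$, then $e$ carries no offer at step $s$ in either run. If it did, then $e$ is triggered under $X$, so $e\notin D$ forces $X_e=X'_e$. Thus $v$ receives the same offers at step $s$ in both runs. It also has the same previous state and the same $\theta_v$, so its new state is the same.

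**Step 3: Counting.** By Step 2, $|R-R'|\le|W|\le\tilde C|D|$. Whether an edge $e=(u,v)$ is triggered under $X$ does not depend on $U_e$, because a simple path ending at $u$ uses no edge out of $u$. The event $X_e\ne X'_e$ depends only on $U_e$ and has probability $|\mu_e-\mu'_e|$. The two events are therefore independent, and

$$|r_S(\mu)-r_S(\mu')|\le\mathbb E|R-R'|\le\tilde C\,\mathbb E|D|=\tilde C\sum_{e\in E}p_e^S(\mu)\,|\mu_e-\mu'_e|.\qquad\blacksquare$$

**Remark (other models).** The proof applies unchanged to any number of items, and to any tie-breaking rule in which a node decides from its offers and its own independent randomness.

**Remark (the constant).** Seeds have the same state in both runs. For $e\in D$, the head of $e$ and all nodes downstream of it are reachable from one seed, so at most $\tilde C-1$ of them are non-seeds. Hence the theorem also holds with $\tilde C-1$, and it does not matter whether a node is counted as reaching itself. This value is attained on a directed path with an $A$-seed at its start and no $B$-seed, when the first edge probability varies and all others equal $1$.

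## B Proof of Theorem 4.1

Let $\mathcal H_t$ consist of the actions and feedback before round $t$, together with $S_B^{(t)}$. It determines $\mathcal C_t$. We use the inequality of Hoeffding (1963): the mean of $j$ i.i.d. $[0,1]$-valued variables differs from its expectation by more than $\varepsilon$ with probability at most $2\exp(-2j\varepsilon^2)$.

**Lemma B.1.** *Fix $\mu$ and $T\ge2$. Suppose that in each round the learner chooses $S_t$ and a vector $\nu_t$ using $\mathcal H_t$ and fresh randomness. Then*

$$\text{(a)}\quad\sum_{t=1}^T\Pr(\mu\notin\mathcal C_t)\le m,$$

$$\text{(b)}\quad\mathbb E\sum_{t=1}^T|r_{S_t}(\nu_t)-r_{S_t}(\mu)|\,\mathbf 1\{\mu,\nu_t\in\mathcal C_t\}\le7\tilde C\sqrt{mKT\ln T}.$$

*Proof.* (a) As in Step 3, given the past and $S_t$, the event $e\in\tau_t$ is independent of $X_e^{(t)}$. The successive observations of $e$, padded with fresh samples after round $T$, are therefore i.i.d. Bernoulli$(\mu_e)$. Hoeffding's inequality and a union bound over $e$ and the sample sizes $1,\dots,t-1$ give

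$$\Pr(\mu\notin\mathcal C_t)\le\frac{2m(t-1)}{t^3}.$$

This is zero for $t=1$ and at most $2m/(t(t+1))$ for $t\ge2$. The latter terms sum to at most $m$.

(b) Put $w(j)=\sqrt{12\ln T/(j+1)}$. If $\mu,\nu_t\in\mathcal C_t$, then $|\nu_{t,e}-\mu_e|\le w(N_{e,t})$. Indeed, $w(0)\ge1$, and $w(j)\ge2\sqrt{3\ln T/(2j)}$ for $j\ge1$. By Theorem 3.1, the $t$-th summand in (b) is at most

$$\tilde C\sum_ep_e^{S_t}(\mu)\,w(N_{e,t})=\tilde C\;\mathbb E\Big[\sum_{e\in\tau_t}w(N_{e,t})\ \Big|\ \mathcal H_t,S_t\Big].$$

The counter of $e$ increases by one whenever $e\in\tau_t$, and $\sum_eN_{e,T+1}\le KT$ almost surely. Using $\sum_{j=1}^Nj^{-1/2}\le2\sqrt N$ and then Cauchy–Schwarz,

$$\sum_{t=1}^T\sum_{e\in\tau_t}w(N_{e,t})\le2\sqrt{12\ln T}\sum_e\sqrt{N_{e,T+1}}\le\sqrt{48\,mKT\ln T}.$$

Taking expectations proves (b). $\blacksquare$

*Proof of Theorem 4.1.* A graph search from the seeds reads exactly the triggered edges. A possible feedback $(x_e)_{e\in\tau}$ therefore occurs exactly when $X_e=x_e$ for all $e\in\tau$, and its likelihood is $\prod_{e\in\tau}\mu_e^{x_e}(1-\mu_e)^{1-x_e}$. Hence the Beta updates give the exact posterior, and $\nu_t$ and $\mu$ have the same law given $\mathcal H_t$. It follows that $\Pr(\nu_t\notin\mathcal C_t)=\Pr(\mu\notin\mathcal C_t)$ and

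$$\alpha\beta\,\mathbb E\,\mathrm{opt}_t(\mu)=\alpha\beta\,\mathbb E\,\mathrm{opt}_t(\nu_t)\le\mathbb E\,r_{S_t}(\nu_t).$$

The inequality uses the oracle guarantee and the nonnegativity of rewards.

The Bayesian regret is thus at most $\mathbb E\sum_t\big(r_{S_t}(\nu_t)-r_{S_t}(\mu)\big)$. Apply Lemma B.1 for each $\mu$ and average over the prior. Rounds with $\mu,\nu_t\in\mathcal C_t$ contribute at most $7\tilde C\sqrt{mKT\ln T}$. The expected number of other rounds is at most $2m$, and each contributes at most $n$. $\blacksquare$

## C Proof of Theorem 5.1

For fixed $\mu$, the event $\mu\in\mathcal C_t$ is determined by $\mathcal H_t$. On this event, the maximum that the oracle approximates is at least $\mathrm{opt}_t(\mu)$, so

$$\alpha\beta\,\mathrm{opt}_t(\mu)\le\mathbb E[r_{S_t}(\nu_t)\mid\mathcal H_t].$$

Since $\nu_t\in\mathcal C_t$ always holds, Lemma B.1(b) bounds the expected regret of these rounds by $7\tilde C\sqrt{mKT\ln T}$. By Lemma B.1(a), the expected number of other rounds is at most $m$, and each contributes at most $n$. $\blacksquare$

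## D Proof of Theorem 6.1

By the triangle inequality and Theorem 3.1,

$$|\bar r(\mu)-\bar r(\mu')|\le\mathbb E_{S_B}|r_S(\mu)-r_S(\mu')|\le\tilde C\sum_{e\in E}\bar p_e(\mu)\,|\mu_e-\mu'_e|.\qquad\blacksquare$$
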